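# Robust Random Cut Trees, One Face at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the robust random cut trees of Guha, Mishra, Roy and Schrijvers approximately preserve Manhattan distances. Consider the bounding box in which two points at distance $\delta$ are separated. A given face of that box lies more than $s$ beyond the pair with probability at most $\delta/(\delta+s)$. Integrating this inequality proves the theorem, with the best possible leading constant and with no analysis of the depth of the tree. We also prove the companion theorem on dynamic maintenance, obtaining deletion directly from insertion.

## 1. Introduction

Guha et al. (2016) proposed random cut forests as a summary of a data stream from which anomalies can be detected. Their proposal rests on the answers to two questions: (1) why does a tree of random cuts retain the distances between points? and (2) why can it be updated without disturbing its distribution? Our main purpose is to simplify the answer to (1). We also answer (2), so that both results are proved here from the definition alone.

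A *cut* is a pair $(i,t)$. It sends $x\in\mathbb R^d$ to the left if $x_i\le t$ and to the right otherwise. The cuts that split a finite nonempty set $A$ form the set

$$C(A)=\{(i,t):\ \min_{x\in A}x_i\le t<\max_{x\in A}x_i\}.$$

This is a disjoint union of $d$ intervals. Its total length $w(A)$ is the sum of the side lengths of the bounding box of $A$. In particular, $w(\{u,v\})=L_1(u,v)$.

**Definition 1** *A robust random cut tree (RRCT) on a finite set $S$ is empty if $S=\emptyset$ and is a leaf if $|S|=1$. Otherwise its root holds a uniformly random cut from $C(S)$ and, given this cut, its subtrees are independent RRCTs on the two parts of $S$. We denote its distribution by $\mathcal T(S)$.*

A uniform cut has its dimension chosen in proportion to side length and its position chosen uniformly, so this is the definition of Guha et al. (2016). The *tree distance* $D_T(u,v)$ is $w(L)$, where $L$ is the set of points below the least common ancestor of $u$ and $v$.

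**Theorem 1 (Section 2)** *Let $u,v\in S$ be distinct, let $\delta=L_1(u,v)$ and $W=w(S)$, and draw $T$ from $\mathcal T(S)$. Then $D_T(u,v)\ge\delta$ always, and*

$$\mathbb E[D_T(u,v)]\le\Big(1+2d\ln\frac W\delta\Big)\,\delta .$$

The original statement prints the stretch as $O(d\log(|S|/\delta))$. This needs interpretation, because rescaling the data changes $\delta$ but not the stretch. Guha (2026, Section 2.3) restates the bound as $O(d[1+\log(W/\delta)])$, which Theorem 1 implies. If $|S|$ is instead read as the number of points, the bound holds for data in the unit cube, with the logarithm floored at a constant (Corollary 1). Without a normalization, that reading is false (Example 2).

The answer to question (2) is the following.

**Theorem 2 (Section 3)** *Let $T$ be drawn from $\mathcal T(S)$.*

*(i) For $p\notin S$, Algorithm 1 turns $T$ into a tree with distribution $\mathcal T(S\cup\{p\})$.*

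*(ii) For $p\in S$, removing the leaf $p$ and replacing its parent by its sibling gives a tree with distribution $\mathcal T(S-\{p\})$.*

*Each update takes $O(d)$ time per node on a single root-to-leaf path.*

Both theorems are due to Guha et al. (2016), apart from the explicit constants. Section 4 compares the proofs.

## 2. Preserving Distances

Fix $u$ and $v$. Let $e$ range over the $2d$ directions $\pm e_1,\dots,\pm e_d$. For a set $A\supseteq\{u,v\}$, define its *overhang* in direction $e$ as

$$h_e(A)=\max_{x\in A}\langle x,e\rangle-\max\{\langle u,e\rangle,\langle v,e\rangle\}\ \ge 0 .$$

Side $i$ of the bounding box of $A$ consists of the interval between $u_i$ and $v_i$ and two overhangs. Hence

$$w(A)=\delta+\sum_e h_e(A). \tag{1}$$

**Lemma 1** *For every direction $e$ and every $s>0$,*

$$\Pr[h_e(L)>s]\le\frac{\delta}{\delta+s}.$$

**Proof.** We use induction on $|S|$. If $h_e(S)\le s$ the probability is zero, and this covers $S=\{u,v\}$. Otherwise the root cut is of one of three kinds.

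(a) With probability $\delta/W$, it separates $u$ from $v$.

(b) With probability $s/W$, it is perpendicular to $e$ and lies beyond the pair in direction $e$ by less than $s$. The side containing $u,v$ then has overhang at most $s$, so the event fails.

(c) Any other cut passes $u,v$ to an RRCT on a smaller set, where the induction hypothesis applies.

Therefore

$$\Pr[h_e(L)>s]\le\frac\delta W+\Big(1-\frac{\delta+s}{W}\Big)\frac{\delta}{\delta+s}=\frac{\delta}{\delta+s}.\qquad\blacksquare$$

**Proof of Theorem 1.** Equation (1) gives $w(L)\ge\delta$ and $h_e(S)\le W-\delta$. Since $h_e(L)\le h_e(S)$, integrating Lemma 1 gives

$$\mathbb E[w(L)]\ \le\ \delta+\sum_e\int_0^{h_e(S)}\frac{\delta\,ds}{\delta+s}\ \le\ \delta+2d\,\delta\ln\frac W\delta.\qquad\blacksquare \tag{2}$$

## 3. Tree Maintenance on a Stream

Every node stores the bounding box of the points below it, and every internal node stores its cut. Arithmetic operations and uniform draws take unit time. We treat insertion first, since deletion follows from it.

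### 3.1. Inserting a Point

The procedure is that of Guha et al. (2016).

> **Algorithm 1** Insert$(T,p)$, for a tree $T$ on $S$ and $p\notin S$.
>
> 1. If $S=\emptyset$, return the leaf $p$.
> 2. Draw $c$ uniformly from $C(S\cup\{p\})$, using fresh randomness.
> 3. If $c\notin C(S)$, then $c$ separates $p$ from all of $S$. Return a new root with cut $c$, having the leaf $p$ and the tree $T$ on their respective sides.
> 4. If $c\in C(S)$, keep the root cut $c_0$ of $T$ instead. Insert $p$ recursively into the subtree on its side of $c_0$, enlarge the root box to contain $p$, and return the result.

**Proof of Theorem 2(i).** We use induction on $|S|$, the empty case being immediate. On the event $c\in C(S)$, the algorithm exchanges one uniform element of $C(S)$ for another. So the root cut of the output is, like $c$, uniform on $C(S\cup\{p\})$.

Now condition on that root cut. If it lies outside $C(S)$, the subtrees are the leaf $p$ and $T$, and $T$ is still an RRCT because it is independent of $c$. If it lies in $C(S)$, it equals $c_0$, and the subtrees of $T$ are independent RRCTs on its two sides. One is left alone. By induction the other becomes an RRCT on its points together with $p$. The two remain independent because the randomness is fresh. In both cases the output satisfies Definition 1. $\blacksquare$

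### 3.2. Deleting a Point

Let Delete$(T,p)$ be the deterministic operation in Theorem 2(ii), followed by recomputing the boxes above the change. Deleting the only point leaves the empty tree.

**Proof of Theorem 2(ii).** Insertion into a nonempty tree adds the leaf $p$ and its parent, and alters no existing cut. Deletion removes exactly those two nodes. Thus, for every outcome and every tree $T_0$ not containing $p$, including the empty tree,

$$\mathrm{Delete}(\mathrm{Insert}(T_0,p),\,p)=T_0 .$$

Draw $T_0$ from $\mathcal T(S-\{p\})$. By part (i), Insert$(T_0,p)$ has the same distribution as $T$. Hence Delete$(T,p)$ has the same distribution as $T_0$. $\blacksquare$

For the running time, both operations follow $p$ down the stored cuts along one path. Drawing a cut, testing it against a box, and computing a box from two others each take $O(d)$ time.

## 4. Level Counting and Other Related Work

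### 4.1. The Level Counting Argument

Guha et al. (2016) model their proof on the tree embeddings of Charikar et al. (1998). The shortest version we know is the account in Guha (2026, Section 2.3), which we follow here. It has four steps.

1. Summing over the levels of the tree gives $\mathbb E[D_T(u,v)]=\delta\,\mathbb E[\tau]$, where $\tau$ is the number of common ancestors of $u$ and $v$.
2. Along the path to $u$, a cut removes at least a quarter of the chosen side in expectation.
3. By Cauchy–Schwarz, the expected sum of the sides therefore shrinks by a factor $1-1/(4d)$ per level.
4. This contraction is converted into a bound on the expected time until the sum falls below $\delta$.

That account leaves the calculation in the last step to the reader. Markov's inequality and a truncated geometric series complete it, giving stretch at most $1+4d+4d\ln(W/\delta)$.

Section 2 uses none of these steps. It has no level count, no estimate of how much a cut shrinks a box, and no hitting time. Its only probabilistic estimate compares two sets of cuts, of lengths $\delta$ and $s$. The size of the current box cancels from this comparison, so its evolution never has to be tracked. The dimension enters only through the number of faces.

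### 4.2. Other Related Work

Asking which of several competing choices comes first is a standard device in the analysis of quicksort and randomized search trees (Seidel & Aragon, 1996), and Lemma 1 is an instance of it. The closest use we know computes depths in one-dimensional isolation trees. It appears in Jain et al. (2026, Section 2), who credit earlier work of Morales et al. and Zheng et al. Describing a random cell face by face also has a precedent: Mourtada et al. (2020) do so for the Mondrian cell of one point at a fixed time. Our contribution is to apply these ideas to the box in which a pair is separated.

The argument in Section 3.1 is the coupling of Guha et al. (2016), written in terms of uniform cuts. It is closely related to the projectivity of Mondrian trees (Roy & Teh, 2008; Lakshminarayanan et al., 2014), whose connection with random cut forests is discussed by Dickens et al. (2020). The saving in Section 3 is only that deletion needs no probabilistic argument of its own. That pruning a leaf undoes grafting it is familiar from the algorithm of Rémy (1985).

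## 5. Sharpness and the Role of $|S|$

Nothing in this section is needed for Theorems 1 and 2. We begin with the bound in terms of the number of points. Write $\ln^+z=\max\{0,\ln z\}$.

**Corollary 1** *If $S\subset[0,1]^d$, then $\mathbb E[D_T(u,v)]\le d\,\big(1+2\ln^+(|S|/\delta)\big)\,\delta$.*

**Proof.** If $|S|\ge d$, then $W\le|S|$ and Theorem 1 applies. If $|S|<d$, it suffices to show that $\mathbb E[D_T(u,v)]\le(|S|-1)\delta$. This holds by induction on $|S|$: separation at the root contributes $(\delta/W)\,W=\delta$, and otherwise the pair passes to a smaller set. $\blacksquare$

The two examples below use an exact formula. For $x\in S-\{u,v\}$,

$$\Pr[x\in L]=\frac{\delta}{w(\{u,v,x\})}. \tag{3}$$

Indeed, deleting a fourth point does not change whether $x\in L$, so by Theorem 2(ii) we may assume $S=\{u,v,x\}$. Then $x\in L$ exactly when the root cut separates $u$ from $v$.

**Example 1 (Spokes.)** Fix $u,v$ and a box containing them, with overhangs $a_e$. For each $e$ with $a_e>0$, let $y_e\in\{u,v\}$ maximize $\langle\cdot,e\rangle$. Let $S$ consist of $u$, $v$ and the points $y_e+(ka_e/m)\,e$ for $k=1,\dots,m$. Its bounding box is the given box. By (3),

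$$\mathbb E[h_e(L)]\ \ge\ \frac{a_e}{m}\sum_{k=1}^m\Pr\Big[h_e(L)\ge\frac{ka_e}m\Big]\ \ge\ \frac{a_e}{m}\sum_{k=1}^m\frac{\delta}{\delta+ka_e/m}.$$

As $m\to\infty$ the right side tends to the integral in (2). So the middle expression in (2) is the exact supremum of $\mathbb E[D_T(u,v)]$ over all sets with this pair and this bounding box. With equal overhangs, the stretch approaches

$$1+2d\ln\Big(1+\frac{W-\delta}{2d\,\delta}\Big).$$

Letting $W/\delta\to\infty$ shows that the coefficient $2d$ in Theorem 1 cannot be lowered, for any $d$.

**Example 2 (Geometric Spacing.)** Let $d=1$, $S=\{0,1,2,4,\dots,2^{n-2}\}$, $u=0$ and $v=1$. Then $|S|=n$ and $\delta=1$. The set $L$ is an initial segment of $S$, so (3) gives

$$\mathbb E[D_T(u,v)]=1+\sum_{k=1}^{n-2}2^{k-1}\cdot2^{-k}=\frac n2 .$$

Thus no bound of the form $O(d\log(n/\delta))$ holds for arbitrary sets of $n$ points.

## 6. Conclusions and Future Work

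Distance preservation in random cut trees follows from one inequality about one face of a box, and the resulting bound is optimal for every pair and bounding box. Dynamic maintenance needs one further induction.

For data in an affine subspace of dimension $r$, Guha (2026) proves a stretch bound that depends on $r$ instead of $d$. Our argument does not recover that extension. It would be interesting to know whether a similar comparison of cuts can prove it and give the optimal dependence on $r$.
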